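\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{One Cubic Recursion Suffices: Short Proofs of the CaCuTe Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main convergence theorem for \textsf{CaCuAdGD}, the adaptive gradient method of Tupitsa's CaCuTe. The existing proof separates a cubic regime from a quadratic one and joins them through a mixed potential. We show that the first $k$ steps all satisfy one cubic recursion, whose constant depends on the optimality gap at step $k$. A single telescoping sum then gives both the local $\mathcal O(k^{-2})$ rate and the global $\mathcal O(k^{-1})$ rate, with better constants. We also correct the printed backtracking loop, which can accept an untested step. Finally, we give a short proof of the $\mathcal O(k^{-3})$ bound for the accelerated method \textsf{AccCaCuN}.
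\end{abstract}

\section{Introduction}

We consider the problem $\min_{x\in\R^d}f(x)$ for a convex function $f$ with Lipschitz Hessian, and write $\xi_k=f(x^k)-f_\star$ for the optimality gap of the $k$-th iterate.

\subsection{Motivation}

The central method of \cite{T25}, \textsf{CaCuAdGD}, takes the steps
\begin{equation}\label{eq:step}
x^{k+1}=x^k-\frac{\nabla f(x^k)}{\sqrt{M_k\norm{\nabla f(x^k)}}},
\end{equation}
where $M_k$ is chosen using one Hessian--vector product. Its guarantee has two halves: an $\mathcal O(k^{-2})$ bound while the gap is above a threshold (Corollary~6.7 there), and an $\mathcal O(k^{-1})$ bound below it (Theorem~6.8 there). We call this pair the main theorem. It is derived from two recursions,
\[
\xi_j-\xi_{j+1}\ge c\,\xi_j^{3/2}
\qquad\text{and}\qquad
\xi_j-\xi_{j+1}\ge c'\,\xi_j^{2}.
\]
Most of the proof goes into deciding which one applies and carrying the progress from one to the other.
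\begin{center}
\textbf{\textit{Is the second recursion needed at all?}}
\end{center}
It is not. To bound $\xi_k$ we only look at steps $j<k$, and for these $\xi_j^2\ge\sqrt{\xi_k}\,\xi_j^{3/2}$. Once $k$ is fixed, the second recursion is an instance of the first.

\subsection{Related works}

\textbf{Cubic Regularization.} Telescoping $\xi_j^{-1/2}$ is the classical way to analyze the cubic regularized Newton method \cite{NP06}. Rates combining $k^{-1}$ and $k^{-2}$ terms are known for methods with inexact Hessians \cite{GLZ17,A25}, and the latter work also describes two successive regimes. A follow-up to CaCuTe combines the technique with subspace optimization \cite{T26}. We know of no proof of the main theorem other than the one in \cite{T25}.

\textbf{Universal Methods.} Treating one smoothness class as another, at the price of a constant that depends on the accuracy, is the idea behind universal methods \cite{N15,GN17,GN19}. We borrow it, with the gap $\xi_k$ playing the role of the accuracy. It enters only the analysis.

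\textbf{Acceleration.} The analysis of \textsf{AccCaCuN} in \cite{T25} adapts the estimate sequences of \cite{N08}. For constant $M_k$, step~\eqref{eq:step} is the rescaled gradient step of order three of \cite{WMW19}. Theorem~7 of that paper, following \cite{WRJ16}, uses one Lyapunov function to accelerate either such steps or Newton-type steps. Our proof for \textsf{AccCaCuN} is this Lyapunov argument in dual variables, and we claim no new acceleration mechanism. A different $\mathcal O(k^{-3})$ method with a short analysis appears in \cite{D26}.

\subsection{Our Contribution}

\begin{itemize}
\item \textbf{One Recursion for Both Rates.} Theorem~\ref{thm:main} strengthens both halves of the main theorem. Its entire proof is Section~\ref{sec:descent} and Appendix~\ref{app:main}. It needs no quadratic-model decrease, no two-regime lemma, no mixed potential and no imported lemma on sequences.

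\item \textbf{Backtracking.} We prove the theorem for the step rule analyzed in \cite{T25}. The pseudocode printed there does not enforce this rule, and the theorem is false for that pseudocode read literally (Example~\ref{ex:listing}). A one-line correction restores it with the same constants.

\item \textbf{Accelerated Method.} Independently of the above, we prove Theorem~4.1 of \cite{T25} with its stated constant. One telescoping sum covers both branches of the method.
\end{itemize}
We do not treat the stochastic extension in \cite{T25}.

\section{Notation and Main Assumptions}

The norm is Euclidean and $f$ is twice differentiable. The assumptions are those of \cite{T25}.

\begin{assumption}[Hessian smoothness]\label{as:hess}
For some $H>0$ and all $x,y\in\R^d$,
\begin{align}
&f(y)\le f(x)+\inp{\nabla f(x)}{y-x}+\tfrac12\inp{\nabla^2f(x)(y-x)}{y-x}+\tfrac H3\norm{y-x}^3,\label{eq:taylor}\\
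&\norm{\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)}\le H\norm{y-x}^2.\label{eq:gradtaylor}
\end{align}
\end{assumption}

\begin{assumption}[Convexity]\label{as:convex}
The function $f$ is convex and attains its minimum $f_\star$ at a point $x^\star$.
\end{assumption}

\begin{assumption}[Bounded level set]\label{as:level}
$D:=\sup\{\norm{x-x^\star}: f(x)\le f(x^0)\}$ is finite.
\end{assumption}

A $2H$-Lipschitz Hessian implies Assumption~\ref{as:hess}. We take $\xi_0>0$ throughout, and read $s/\sqrt{\norm s}$ as $0$ when $s=0$. In particular, iteration~\eqref{eq:step} stays at a minimizer if it reaches one.

\section{Descent Analysis}\label{sec:descent}

At a nonoptimal iterate put
\[
G_k=\norm{\nabla f(x^k)},\qquad
L_k=\frac{\inp{\nabla f(x^k)}{\nabla^2f(x^k)\nabla f(x^k)}}{G_k^2}\ge0,\qquad
\widehat H_k=\frac{9L_k^2}{4G_k}.
\]
The step rule of \cite[equation~(5)]{T25}, with the value $\alpha=1/2$ used in the main theorem, is
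\begin{equation}\label{eq:rule}
M_k=\max\{H_k,\widehat H_k\}.
\end{equation}
Here $H_k\in(0,H]$ is any constant that can replace $H$ in \eqref{eq:taylor} for the pair $x=x^k$, $y=x^{k+1}$. The step has length $r_k=\sqrt{G_k/M_k}$, and $M_k\ge H_k$, so
\begin{equation}\label{eq:test}
f(x^{k+1})\le f(x^k)-G_kr_k+\tfrac12L_kr_k^2+\tfrac13M_kr_k^3.
\end{equation}
We have $M_kr_k^2=G_k$, and $M_k\ge\widehat H_k$ gives $L_kr_k\le\frac23G_k$. Each of the last two terms is therefore at most $\frac13G_kr_k$. The decrease is thus at least $\frac13G_kr_k=G_k^{3/2}/(3\sqrt{M_k})$, and hence
\begin{equation}\label{eq:decrease}
\xi_k-\xi_{k+1}\ge\frac{G_k^{3/2}}{3\sqrt{\max\{H,\widehat H_k\}}}.
\end{equation}
This is the only property of the method that the next section uses.

\section{First-Order Method}

\subsection{Lipschitz Gradient}

\begin{assumption}[$L$-smoothness]\label{as:L}
$\norm{\nabla^2f(x)}\le L$ for all $x\in\R^d$.
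\end{assumption}

\textbf{Idea.} The quantity $\widehat H_j$ can be large only when the gradient is small. Before step $k$, every gradient has norm at least $\xi_k/D$. So one constant bounds the denominator in \eqref{eq:decrease} for all of the first $k$ steps.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:hess}--\ref{as:level} and~\ref{as:L} hold, and let the steps~\eqref{eq:step} follow rule~\eqref{eq:rule}, or any rule that ensures~\eqref{eq:decrease}. Then, whenever $\xi_k>0$,
\begin{equation}\label{eq:master}
k\le B_k\left(\frac1{\sqrt{\xi_k}}-\frac1{\sqrt{\xi_0}}\right),
\qquad
B_k:=\max\left\{6\sqrt{HD^3},\ \frac{9LD^2}{\sqrt{\xi_k}}\right\}.
\end{equation}
Consequently, with $\Phi(\xi)=\frac{9}{2\xi}+\frac{6\sqrt H}{L\sqrt D}\frac1{\sqrt\xi}$,
\begin{align*}
\text{(i)}\quad&\text{if }\sqrt{\xi_k}\ge\frac32\frac{LD^2}{\sqrt{HD^3}}\text{ and }k\ge1,
&&\text{then}\quad\xi_{k+1}\le\xi_k\le\frac{36HD^3}{k^2};\\
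\text{(ii)}\quad&\text{if }\sqrt{\xi_k}\le\frac32\frac{LD^2}{\sqrt{HD^3}},
&&\text{then}\quad\xi_k\le\frac{27}{2}\,\frac{LD^2}{\frac32k+LD^2\,\Phi(\xi_0)}.
\end{align*}
\end{theorem}

Part~(i) implies Corollary~6.7 of \cite{T25}, whose bound is $(9\sqrt{HD^3}+3\sqrt{\xi_0})^2/k^2$. Part~(ii) is Theorem~6.8 there, with $\frac32k$ in place of $k$.

Inequality~\eqref{eq:master} also gives bounds that involve no threshold. The second one below is the variant stated in the appendix of \cite{T25}.

\begin{corollary}\label{cor:global}
In the setting of Theorem~\ref{thm:main}, for all $k\ge1$,
\[
\xi_k\le\max\left\{\frac{36HD^3}{k^2},\frac{9LD^2}{k}\right\}
\qquad\text{and}\qquad
\xi_k\left(k+LD^2\Phi(\xi_0)-\frac{2HD}{L}\right)\le9LD^2.
\]
\end{corollary}

\subsection{Relaxed Smoothness}

The same argument covers the directional condition of \cite[Assumption~6.11]{T25}, for which the original proof distinguishes three cases.

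\begin{corollary}\label{cor:relaxed}
In Theorem~\ref{thm:main}, replace Assumption~\ref{as:L} by the condition $L_j\le\Lambda_0+\Lambda_1\sqrt{\xi_j}$ at every nonoptimal iterate, where $\Lambda_0,\Lambda_1\ge0$. Then $\xi_k\le\varepsilon$ as soon as
\[
k\ge\max\left\{\frac{6\sqrt{HD^3}}{\sqrt\varepsilon},\ \frac{9\Lambda_0D^2}{\varepsilon}+\frac{9\Lambda_1D^2}{\sqrt\varepsilon}\right\}.
\]
\end{corollary}

\subsection{Backtracking}

Algorithm~5 of \cite{T25} is meant to implement rule~\eqref{eq:rule}. It divides a running estimate of $H$ by $16$ and then backtracks, but only if this estimate exceeds $\widehat H_k$. Otherwise it takes $M_k=\widehat H_k$ without checking~\eqref{eq:test}. The check cannot be omitted.

\begin{example}\label{ex:listing}
Let $d=1$, $f(0)=0$, $f'(0)=-12$ and $f''(x)=1+2\min\{|x|,8\}$. For $x^0=0$, all assumptions hold with $H=1$, $L=17$ and $D=3$. The printed Algorithm~5, with inputs $H=1$ and $\alpha=1/2$, violates \cite[Theorem~6.8]{T25} at $k=1$.
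\end{example}

Algorithm~\ref{alg:gd} changes only the loop condition, so that the step taken is the step tested.

\begin{algorithm}[H]
\caption{\textsf{CaCuAdGD} with every step tested ($\alpha=1/2$)}\label{alg:gd}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\R^d$, an estimate $\eta=\eta_0>0$
\For{$k=0,1,\dots$, as long as $\nabla f(x^k)\ne0$}
  \State $\eta\gets\eta/16$
  \While{step \eqref{eq:step} with $M_k=\max\{\eta,\widehat H_k\}$ violates \eqref{eq:test}}
    \State $\eta\gets2\eta$
  \EndWhile
  \State take step \eqref{eq:step} with $M_k=\max\{\eta,\widehat H_k\}$
\EndFor
\end{algorithmic}
\end{algorithm}

Doubling may push $\eta$ above $H$, which rule~\eqref{eq:rule} does not allow. This does not affect the guarantee.

\begin{lemma}\label{lem:backtrack}
Let Assumptions~\ref{as:hess} and~\ref{as:convex} hold, and let $\eta_0\le32H$. Then every inner loop of Algorithm~\ref{alg:gd} terminates, and every step satisfies~\eqref{eq:decrease}.
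\end{lemma}

Theorem~\ref{thm:main} and its corollaries therefore apply to Algorithm~\ref{alg:gd}. For a larger input they apply with $\eta_0/32$ in place of $H$, since Assumption~\ref{as:hess} remains true when $H$ is increased.

\subsection{Comparison with the Original Proof}

The proof in \cite{T25} has four stages. It derives a cubic and a quadratic decrease. It then matches the two kinds of step against the two ranges of the gap (Lemma~6.6 there). It obtains the local rate from \cite[Lemma~A.1]{N22}. For the global rate, it shows that $\Phi(\xi_j)$ grows under either recursion and then inverts this estimate.

Our proof keeps only the cubic decrease and sums it once. No step is classified, and the threshold is simply the point where the two entries of $B_k$ agree. The function $\Phi$ appears only in the last lines, to put the result in its original form.

\section{Accelerated Casual Cubic Newton}

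Let $T(y)$ be the cubic Newton step from $y$, that is, the solution of
\begin{equation}\label{eq:newton}
\nabla f(y)+\nabla^2f(y)(T-y)+2H\norm{T-y}(T-y)=0.
\end{equation}
Put $c_0=\sqrt2/3$ and, for $k\ge1$,
\[
c_k=\frac1{\sqrt3},\qquad A_k=\frac{k(k+1)(k+2)}6,\qquad a_k=A_{k+1}-A_k=\frac{(k+1)(k+2)}2.
\]
Algorithm~\ref{alg:acc} is \textsf{AccCaCuN} as specified in the appendix of \cite{T25}. That appendix fixes the parameter $N=12H$ and takes the Newton step from $y^k$, where the listing prints $x^k$. Up to an additive constant, the estimate function there is $\inp{s^k}{x}+4H\norm{x-x^0}^3$. We write its minimizer $v^k$ explicitly.

\begin{algorithm}[H]
\caption{\textsf{AccCaCuN}}\label{alg:acc}
\begin{algorithmic}[1]
\State \textbf{Input:} $y^0=x^0\in\R^d$, $H>0$, numbers $M_k\in(0,H]$; set $s^1=0$
\For{$k=0,1,\dots$}
  \If{$k\ge1$}
    \State $v^k=x^0-s^k/\sqrt{12H\norm{s^k}}$, \quad $y^k=\frac{k}{k+3}x^k+\frac3{k+3}v^k$
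  \EndIf
  \State $w=y^k-\nabla f(y^k)/\sqrt{M_k\norm{\nabla f(y^k)}}$
  \If{$f(w)\le f(y^k)-c_k\norm{\nabla f(y^k)}^{3/2}/\sqrt{M_k}$}
    \State $x^{k+1}=w$, \quad $z^k=y^k$
  \Else
    \State $x^{k+1}=z^k=T(y^k)$
  \EndIf
  \If{$k\ge1$}
    \State $s^{k+1}=s^k+a_k\nabla f(z^k)$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:acc}
Let Assumption~\ref{as:convex} and inequality~\eqref{eq:gradtaylor} hold. Then Algorithm~\ref{alg:acc} satisfies, for all $k\ge1$,
\[
f(x^k)-f_\star\le\frac{14\cdot2H\norm{x^0-x^\star}^3}{k(k+1)(k+2)}.
\]
\end{theorem}

\begin{remark}
The constant $14$ rests on the bound $\xi_1\le\frac23H\norm{x^0-x^\star}^3$. For a Newton first step, \cite{T25} takes this from a separate lemma on function values, which for the step~\eqref{eq:newton} gives $H$ instead of $\frac23H$. We obtain $\frac23H$ from the inequality that governs all later steps, so that lemma is not needed.
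\end{remark}

\appendix

\section{Missing Proofs for the First-Order Method}

\subsection{The Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ with $\xi_k>0$, since otherwise there is nothing to prove. By \eqref{eq:decrease} the gaps are nonincreasing, so convexity gives $\xi_j\le\inp{\nabla f(x^j)}{x^j-x^\star}\le DG_j$. For every $j<k$, therefore,
\begin{equation}\label{eq:freeze}
\max\{H,\widehat H_j\}\le\max\left\{H,\frac{9L^2D}{4\xi_k}\right\}=\frac{B_k^2}{36D^3}.
\end{equation}
With this bound and $G_j\ge\xi_j/D$, inequality~\eqref{eq:decrease} gives $\xi_j-\xi_{j+1}\ge2\xi_j^{3/2}/B_k$. By convexity of $t\mapsto t^{-1/2}$,
\[
\frac1{\sqrt{\xi_{j+1}}}-\frac1{\sqrt{\xi_j}}\ge\frac{\xi_j-\xi_{j+1}}{2\xi_j^{3/2}}\ge\frac1{B_k}.
\]
Summing over $j<k$ proves \eqref{eq:master}.

In (i) we have $B_k=6\sqrt{HD^3}$, and \eqref{eq:master} gives $\xi_k\le B_k^2/k^2$.

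In (ii) we have $B_k=9LD^2/\sqrt{\xi_k}$. Since $\xi_0\ge\xi_k$,
\[
LD^2\Phi(\xi_0)=\frac1{\sqrt{\xi_0}}\left(\frac{9LD^2}{2\sqrt{\xi_0}}+6\sqrt{HD^3}\right)
\le\frac32\frac{B_k}{\sqrt{\xi_0}}
\overset{\eqref{eq:master}}{\le}\frac32\left(\frac{9LD^2}{\xi_k}-k\right),
\]
which rearranges to the claim.
\end{proof}

\subsection{Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Assume $\xi_k>0$. The first bound is $k\le B_k/\sqrt{\xi_k}$ solved for $\xi_k$. For the second, put $a=9LD^2$, $b=6\sqrt{HD^3}$ and $u_j=\xi_j^{-1/2}$. The claim reads
\[
k+\frac a2u_0^2+bu_0\le au_k^2+\frac{b^2}{2a}.
\]
We use $u_0\le u_k$ and $bt\le\frac a2t^2+\frac{b^2}{2a}$. If $B_k=b$, then \eqref{eq:master} gives $k+bu_0\le bu_k$, and we take $t=u_k$. If $B_k=au_k$, it gives $k\le a(u_k^2-u_0^2)$, and we take $t=u_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relaxed}]
Suppose $\xi_k>\varepsilon$. For $j<k$,
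\[
\widehat H_j\le\frac{9D}4\left(\frac{\Lambda_0}{\sqrt{\xi_j}}+\Lambda_1\right)^2
\le\frac{9D}4\left(\frac{\Lambda_0}{\sqrt{\xi_k}}+\Lambda_1\right)^2.
\]
So \eqref{eq:freeze}, and with it \eqref{eq:master}, holds with $\Lambda_0+\Lambda_1\sqrt{\xi_k}$ in place of $L$. Then $k\le B_k/\sqrt{\xi_k}$, which is strictly less than the stated maximum.
\end{proof}

\subsection{Backtracking}

\begin{proof}[Verification of Example~\ref{ex:listing}]
The function $f''$ is $2$-Lipschitz with values in $[1,17]$, and $f(x)=-12x+x^2/2+x^3/3$ on $[0,8]$. Hence $x^\star=3$ and $\xi_0=45/2$. Since $f(6)>0$, the initial level set lies in $[0,6]$, and $D=3$.

We have $\widehat H_0=3/16>1/16$, so the printed loop is skipped. The step goes to $x^1=8$, where $\xi_1=775/6$. This is below $9L^2D/(4H)=7803/4$, so the threshold condition holds. As $\Phi(\xi_0)>9/(2\xi_0)$, the claimed bound would give $\xi_1<3\xi_0=135/2$, which is false.
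\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:backtrack}]
By \eqref{eq:taylor}, the test passes whenever $M_k\ge H$. Thus $\eta$ is doubled only when $\eta<H$, and by induction every loop ends with $\eta\le2H$. Put $K=\max\{H,\widehat H_k\}$, so that $\widehat H_k\le M_k\le2K$.

If $M_k\le K$, the derivation of \eqref{eq:decrease} from \eqref{eq:test} applies unchanged. Otherwise $t=\sqrt{K/M_k}$ lies in $[1/\sqrt2,1]$. By \eqref{eq:taylor} and $L_kr_k\le\frac23G_k$,
\[
\xi_k-\xi_{k+1}\ge\tfrac23G_kr_k-\tfrac13Kr_k^3=(2t-t^3)\frac{G_k^{3/2}}{3\sqrt K}.
\]
On this interval $2t-t^3-1=(1-t)(t^2+t-1)\ge0$.
\end{proof}

\section{Missing Proofs for the Accelerated Method}

Put $h(s)=\norm s^{3/2}/\sqrt{27H}$. Then $\nabla h(s)=s/\sqrt{12H\norm s}$, so $v^k=x^0-\nabla h(s^k)$.

The first lemma is classical; compare \cite[Theorem~6.3]{RN20}. We prove it using an identity familiar from the $p$-Laplace equation \cite{L06}.

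\begin{lemma}
For all $s,p,e\in\R^d$ and $\theta>0$,
\begin{align}
h(s+p)&\le h(s)+\inp{\nabla h(s)}p+\sqrt2\,h(p),\label{eq:holder}\\
\inp se-\theta h(s)&\le4H\norm e^3/\theta^2.\label{eq:young}
\end{align}
\end{lemma}

\begin{proof}
Let $u=\nabla h(s+tp)$ and $v=\nabla h(s)$, with $t\in[0,1]$. Then $tp=12H(\norm uu-\norm vv)$, and expanding gives
\[
\inp{tp}{u-v}=6H(\norm u+\norm v)\Bigl(\norm{u-v}^2+(\norm u-\norm v)^2\Bigr)\ge6H\norm{u-v}^3.
\]
Hence $\norm{u-v}\le\sqrt{t\norm p/(6H)}$. Integrating $\inp{u-v}{p}$ over $t$ bounds $h(s+p)-h(s)-\inp{\nabla h(s)}p$ by $\frac23\norm p^{3/2}/\sqrt{6H}=\sqrt2\,h(p)$.

For \eqref{eq:young}, the function $\norm e\,\tau-\theta\tau^{3/2}/\sqrt{27H}$ of $\tau\ge0$ is largest at $\tau=12H\norm e^2/\theta^2$, where it equals $4H\norm e^3/\theta^2$.
\end{proof}

Write $g^k=\nabla f(z^k)$ and $\ell_k(x)=f(z^k)+\inp{g^k}{x-z^k}$. By convexity, $\ell_k\le f$. The next lemma puts both branches in one form. Its Newton case is \cite[Lemma~6]{N08}, and we eliminate the step length as in \cite{WWJ16}.

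\begin{lemma}\label{lem:onestep}
For all $k\ge0$, we have $f(x^{k+1})\le\ell_k(y^k)-c_k\norm{g^k}^{3/2}/\sqrt H$.
\end{lemma}

\begin{proof}
For a gradient step this is the acceptance test, together with $M_k\le H$. For a Newton step put $q=y^k-x^{k+1}$ and $r=\norm q$, so that $\ell_k(y^k)-f(x^{k+1})=\inp{g^k}q$. By \eqref{eq:gradtaylor} and \eqref{eq:newton}, $\norm{g^k-2Hrq}\le Hr^2$. If $r=0$, then $g^k=0$ and we are done. Otherwise, square this inequality and apply the arithmetic--geometric mean inequality to four terms:
\[
4Hr\inp{g^k}q\ge3\cdot\frac{\norm{g^k}^2}3+3H^2r^4\ge4r\sqrt{H/3}\,\norm{g^k}^{3/2}.
\]
Divide by $4Hr$ and use $c_k\le1/\sqrt3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $e=x^0-x^\star$. The term subtracted in Lemma~\ref{lem:onestep} equals $\sqrt6\,h(g^0)$ for $k=0$, and $3h(g^k)$ for $k\ge1$. Since $\ell_0(x^\star)\le f_\star$, the case $k=0$ and \eqref{eq:young} give
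\[
\xi_1\le\inp{g^0}e-\sqrt6\,h(g^0)\le\tfrac23H\norm e^3.
\]
For $k\ge1$ put $p=a_kg^k=s^{k+1}-s^k$. From $3A_{k+1}=(k+3)a_k\ge\sqrt2\,a_k^{3/2}$ we get $3A_{k+1}h(g^k)\ge\sqrt2\,h(p)$. Multiply Lemma~\ref{lem:onestep} by $A_{k+1}$ and use $A_{k+1}y^k=A_kx^k+a_kv^k$:
\[
A_{k+1}f(x^{k+1})+\sqrt2\,h(p)\le A_k\ell_k(x^k)+a_k\ell_k(v^k)\le A_kf(x^k)+a_kf_\star+\inp p{v^k-x^\star}.
\]
As $v^k-x^\star=e-\nabla h(s^k)$, inequality~\eqref{eq:holder} turns this into
\[
A_{k+1}\xi_{k+1}-A_k\xi_k\le\inp{s^{k+1}-s^k}e-h(s^{k+1})+h(s^k).
\]
Sum these inequalities, starting from $A_1=1$ and $s^1=0$, and apply \eqref{eq:young} with $\theta=1$:
\[
A_k\xi_k\le\xi_1+\inp{s^k}e-h(s^k)\le\left(\tfrac23+4\right)H\norm e^3=\tfrac{14}3H\norm e^3.
\]
Dividing by $A_k=k(k+1)(k+2)/6$ completes the proof.
\end{proof}

\end{document}
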